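\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rot}{\mathsf{R}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{\bf Spectral Density Estimation under Unknown Frequency Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary signal subject to frequency drift can be demodulated if the drift is known. This paper quantifies what is lost when it is not. We observe $T$ values of a stationary proper complex Gaussian process, modulated at an unknown frequency that is H\"older continuous of order $\alpha\le1$ in rescaled time. For bounded spectral densities of Sobolev smoothness $s>1/2$, estimated up to a shift, the known-modulation rate is attainable if and only if $\alpha=1$. Whenever $\alpha\ge1/2$ or $s\le2$, the minimax squared error is $T^{-2s\alpha/(2s\alpha+1)}$ up to logarithmic factors, and an offline estimator attains it. Finite-dimensional targets behave differently. If $\alpha>1/4$ and the autocovariances decay geometrically and are non-zero at lag one, a fixed-memory online algorithm reproduces any fixed number of demodulated sample autocovariances, to first order and up to a shift. For the modulated first-order autoregression used to model inertial oscillations, we find the exact local asymptotic minimax variance of the damping parameter for every $\alpha\notin\{1/4,1/8,1/12,\dots\}$. It is a bounded step function of $\alpha$ with infinitely many steps, and each level is attained online with fixed memory.
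\end{abstract}

\noindent{\it Keywords:} Blind demodulation, minimax rate, online estimation, semiparametric efficiency, time series analysis

\section{Introduction}

Signals recorded over long periods seldom keep their frequencies still. Doppler shifts, oscillator wander and the movement of a sensor all translate spectral content along the frequency axis, so a periodogram of the whole record smears the features of interest. The usual remedy is to rely on recent data, through a sliding window or a forgetting factor. The effective sample size is then set by the speed of the drift, however long the record may be.

\citet{kazi} develop this remedy into online estimators of the spectral density function (SDF), under three requirements: fixed memory, fixed cost per observation, and adaptivity to a drift that is not known in advance. Their application concerns the velocity of an ocean drifter, whose inertial oscillations change frequency with latitude. This example has a benchmark. Latitude is recorded, so the series can be demodulated and the whole record used at once \citep{guillaumin}. Kazi et al.\ withhold the latitude from their algorithm and report a fit comparable to the benchmark. Their experiment raises a general question. Can an estimator that is never told the modulation be as accurate as one that is, and if not, how much must it lose?

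Modulated stationary processes belong to the wider family of deformed stationary processes. \citet{clerc} estimate the deformation consistently from one realisation, while \citet{omer} and \citet{meynard} estimate deformation and SDF together by approximate maximum likelihood. To our knowledge, neither a minimax rate nor an efficiency bound has been published for the underlying SDF when the modulation is unknown. Recovering a function from noisy shifted copies is also the subject of multi-reference alignment \citep{bandeira}. There the copies are independent and each has a single shift. Here the shift varies continuously along one dependent record.

We find two thresholds for the H\"older exponent $\alpha$ of the modulating frequency. For the whole SDF the threshold is $\alpha=1$. A Lipschitz drift costs nothing in rate, and every rougher class costs a power of the sample size. For an SDF of smoothness $s$ the rate is that of smoothness $s\alpha$, up to logarithms, provided $\alpha\ge1/2$ or $s\le2$. A product of exponents is familiar from composite functions whose outer smoothness is at most one \citep{juditsky}. Here it persists for $s>1$, where it is faster than the usual rate for estimating an $\alpha$-H\"older function such as the drift itself.

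For finitely many parameters the threshold is $\alpha=1/4$, and above it the benchmark can be matched online without tracking the drift at all. The value $1/4$ is known from the estimation of quadratic functionals \citep{bickel,robins} and of a variance in the presence of a rough mean \citep{wang}. In those problems the root-$T$ rate is lost below the threshold. In the modulated autoregression it survives for every $\alpha$, and the efficiency bound rises through infinitely many discrete levels. The levels come from projecting the score away from higher derivatives of the likelihood. Such projections were developed by \citet{waterman}, and higher-order orthogonality is used by \citet{mackey} and \citet{bonhomme} to reduce sensitivity to nuisance parameters. We show that in this model the resulting loss of information is unavoidable, and we identify the order of projection that each $\alpha$ requires.

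In Section~\ref{sec:np} we set out the model and give the nonparametric rates. In Section~\ref{sec:online} we construct the online estimator of the autocovariances, and in Section~\ref{sec:ar} we derive and attain the efficiency bounds for the autoregression. Proofs are in the appendices. All results assume Gaussianity and that the entire signal is modulated. They therefore cover the inertial component of the drifter model, but not its sum with an unmodulated background.

\section{Frequency Modulated Processes}\label{sec:np}

\subsection{Processes with a known modulation}

Let $\{Y_t\}_{t\in\mathbb Z}$ be a zero-mean, stationary, proper complex Gaussian process, with autocovariances $c_k=\E[Y_t\overline{Y}_{t-k}]$ and SDF $S(f)=\sum_kc_ke^{-i2\pi fk}$. We observe
\begin{equation}\label{eq:model}
Z_t=e^{i\Phi_t}Y_t,\qquad \Phi_t=\sum_{u=1}^t\beta_u,\qquad \beta_u=\beta(u/T),\qquad t=1,\dots,T,
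\end{equation}
where the real function $\beta$ on $[0,1]$ is the modulating frequency in radians per sample. For fixed $L,R>0$, $0<\alpha\le1$ and $s>1/2$, define
\begin{align*}
\cB_\alpha&=\{\beta:\ |\beta(0)|\le\pi,\ \ |\beta(x)-\beta(y)|\le L|x-y|^\alpha\text{ for all }x,y\},\\
\cS_s&=\Big\{S:\ 0\le S\le2,\ \ \textstyle\sum_{k\ge1}k^{2s}|c_k|^2\le R^2\Big\}.
\end{align*}
Throughout, $T$ is sufficiently large. The positive constants $C$ and $\kappa$ do not depend on $T$ and may change from line to line, and $\avg$ denotes an arithmetic mean.

When $\beta$ is known we can recover $Y_t$ and form the \emph{oracle} autocovariances
\[
\tilde c_k=\frac1T\sum_{t=k+1}^TY_t\overline{Y}_{t-k}.
\]
Truncating their Fourier series at lag $T^{1/(2s+1)}$ gives the classical mean integrated squared error $O(T^{-2s/(2s+1)})$; see \citet{efromovich}. We call this the oracle rate.

\subsection{Processes with an unknown modulation}

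Adding a constant to $\beta$ has the same effect as translating $S$. We therefore measure error up to a shift, and define
\[
d(S,S')^2=\inf_a\int_{-1/2}^{1/2}|S(f)-S'(f-a)|^2\,df,\qquad
\cR_T(s,\alpha)=\inf_{\widehat S}\ \sup_{S\in\cS_s,\ \beta\in\cB_\alpha}\E\, d(\widehat S,S)^2,
\]
where $\widehat S$ ranges over all estimators based on $Z_1,\dots,Z_T$.

\begin{theorem}\label{thm:np}
Let $s>1/2$ and $0<\alpha\le1$, and put $\Delta_T=T^{-2s\alpha/(2s\alpha+1)}$.
\begin{enumerate}
\item[(a)] $\cR_T(s,\alpha)\ge\kappa\max\{T^{-2s/(2s+1)},\ \Delta_T(\log T)^{-14s-2}\}$.
\item[(b)] If $s\le2$ or $\alpha>1/2$, then $\cR_T(s,\alpha)\le C\Delta_T$. If $s>2$ and $\alpha=1/2$, then $\cR_T(s,\alpha)\le C\Delta_T(\log T)^4$.
\end{enumerate}
In particular, for every $s>1/2$ the oracle rate is attainable if and only if $\alpha=1$.
\end{theorem}

For $s>2$ and $\alpha<1/2$ we prove only the lower bound. The spectra behind the second bound in (a) are nearly flat, with two ripples whose relative phase is hidden by the drift. Particular spectra with a pronounced peak may be easier to estimate.

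\subsection{Sharpening and alignment}\label{sec:est}

We now construct the estimator in Theorem~\ref{thm:np}(b). It uses the values of $s,\alpha,L,R$ and involves exhaustive search, so it is not an online algorithm. Enlarging $\cB_\alpha$ if necessary, take $L\ge1$, and set
\[
K=\lceil T^{\alpha/(2s\alpha+1)}\rceil,\qquad \eps=K^{-s},\qquad m=\lceil(2LK)^{1/\alpha}\rceil,\qquad n=\lfloor T/m\rfloor .
\]
Then $K\le m$, $T\asymp K^{2s+1/\alpha}$, $m/T\asymp\eps^2$ and $n\ge2K$. Divide the record into $m$ windows $(j-1)n<t\le jn$. Every member of $\cB_\alpha$ varies by at most $1/(2K)$ over $n$ time steps. Let $I_j$ consist of the last $n-K$ points of window $j$. For a trial modulation $\gamma=(\gamma_t)$, define $\hat c_j(\gamma)\in\C^K$ by
\[
\hat c_{j,k}(\gamma)=\avg_{t\in I_j}Z_t\overline{Z}_{t-k}e^{-ik\gamma_t},\qquad k=1,\dots,K.
\]
We write $\hat c(\gamma)=(\hat c_1(\gamma),\dots,\hat c_m(\gamma))$. Such arrays carry the inner product $\langle y,e\rangle_m=\avg_j\langle y_j,e_j\rangle$ and the corresponding norm $\|\cdot\|_m$.

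The first step uses the fact that a wrong demodulation can only shrink the modulus of an autocovariance. This is the principle behind focusing by sharpness \citep{muller}. If $s\le2$ the step is omitted and we put $y=\hat c(0)$. If $s>2$, let $\cN\subset\cB_\alpha$ be a smallest $K^{-s/2}$-net of $\cB_\alpha$ in the supremum norm. For weights $w\in[0,\infty)^m$ with $\avg_jw_j^2\le1$, write $\hat c_w(\gamma)=\avg_jw_j\hat c_j(\gamma)$. Let $\hat\gamma$ minimise
\begin{equation}\label{eq:sharp}
\max_{\gamma'\in\cN}\ \sup_w\ \big\|\big(|\hat c_w(\gamma')|-|\hat c_w(\gamma)|\big)_+\big\|
\end{equation}
over $\gamma\in\cN$, where modulus and positive part act on each coordinate. Put $y=\hat c(\hat\gamma^\circ)$, where $\gamma^\circ$ denotes $\gamma$ with its mean removed on each $I_j$.

The second step aligns the windows. Write $(\Rot_ax)_k=e^{ika}x_k$ for $x\in\C^K$, and let
\[
\Theta=\Big\{(\Rot_{a_1}x,\dots,\Rot_{a_m}x):\ \textstyle\sum_kk^{2s}|x_k|^2\le R^2,\ \ |a_1|\le\pi+L,\ \ |a_{j+1}-a_j|\le1/K\Big\}.
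\]
Fix a maximal $\eps$-separated subset $\Theta_\eps$ of $\Theta$ for $\|\cdot\|_m$, and let $\hat\theta=(\Rot_{\hat a_j}\hat x)_j$ be its closest point to $y$. The estimator is
\[
\widehat S(f)=\frac1T\sum_{t=1}^T|Z_t|^2+2\re\sum_{k=1}^K\hat x_ke^{-i2\pi fk}.
\]
Its risk is bounded in Appendix~\ref{app:upper}. The lower bounds are proved in Appendix~\ref{app:lower}.

\section{Online Blind Demodulation}\label{sec:online}

When only finitely many lags are needed, we can use statistics from which the local frequency cancels.

\begin{assumption}\label{ass:geo}
There are constants $C$ and $\varrho<1$ with $|c_k|\le C\varrho^{|k|}$ for all $k$.
\end{assumption}

\begin{definition}\label{def:U}
Let $W_{k,t}=Z_t\overline{Z}_{t-k}$. A \emph{monomial} $M_t$ is a finite product of variables $W_{k,t}$ and $\overline{W}_{k,t}$, all at the same time $t$. Its \emph{charge} $l(M)$ is the sum of the lags of its factors, with conjugated factors counted negatively. Cut the record, after the largest lag in use, into consecutive blocks of length $N=\lceil(\log T)^2\rceil$, and let $[M]_j$ be the mean of $M_t$ on block $j$. For monomials $M_1,\dots,M_\nu$ whose charges sum to zero, the \emph{block product} is
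\[
U(M_1,\dots,M_\nu)=\avg_j\ \prod_{h=1}^\nu[M_h]_{j+2h},
\]
averaged over all $j$ for which these blocks are available.
\end{definition}

A block product is unchanged when a constant is added to $\beta$. To update it we keep the last $2\nu$ block means of each monomial, the sums over the current block and one running total. The number of real registers and the number of operations per observation do not depend on $T$. Thus memory and cost are fixed in the sense of \citet{kazi}. The horizon enters only through the block length $N$.

Let $U_k=U(W_k,\overline{W}_1,\dots,\overline{W}_1)$, with $k$ copies of $\overline{W}_1$, and define
\[
\hat c^{\,\mathrm{on}}_k=U_k/|U_1|^{k/2}.
\]

\begin{theorem}\label{thm:online}
Suppose that Assumption~\ref{ass:geo} holds, $c_1\ne0$ and $\alpha>1/4$. For each fixed $k\ge0$, uniformly over $\beta\in\cB_\alpha$,
\[
\hat c^{\,\mathrm{on}}_k=\tilde c_k\,e^{-ik\arg\tilde c_1}+o_P(T^{-1/2}).
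\]
\end{theorem}

The factor $e^{-ik\arg\tilde c_1}$ only translates the spectrum. Hence a Yule--Walker fit of any fixed order, computed online from the raw series, agrees with the oracle fit up to a shift and an error $o_P(T^{-1/2})$. The algorithm uses neither $\alpha$ nor $L$. The proof is in Appendix~\ref{app:block}.

\section{The Modulated Autoregression}\label{sec:ar}

\subsection{Efficiency bounds}

Inertial oscillations are modelled by \citet{guillaumin} and \citet{kazi} as
\[
Z_t=re^{i\beta_t}Z_{t-1}+\epsilon_t,\qquad \epsilon_t\sim\mathcal{CN}(0,\sigma^2)\text{ independent},\qquad 0<r<1.
\]
In law this is \eqref{eq:model} with $Y_t=rY_{t-1}+\epsilon_t$ stationary. The damping is governed by $r$. We let $\vartheta=(\log r,\log\sigma^2)$ range over a compact rectangle $\Omega\subset(-\infty,0)\times\mathbb R$. With $\beta$ known, the efficient asymptotic variance for $r$ is $v_0(r)=(1-r^2)/2$.

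Put $\rho=r^2/(1-r^2)$ and define coefficients $G_{jj'}$ by
\begin{equation}\label{eq:gen}
\frac{1-2\rho ab}{1-4\rho(1+4\rho)ab+8\rho^2ab(a+b)}=1+\sum_{j,j'\ge1}G_{jj'}a^jb^{j'}.
\end{equation}
For $q\ge1$, let $1/g_q$ be the top left entry of the inverse of $(G_{jj'})_{j,j'\le q}$, and set
\begin{equation}\label{eq:vq}
v_q(r)=\frac{1-r^2}2+\frac{r^2}{g_q-2\rho(1+2\rho)}.
\end{equation}
For example,
\[
v_1=v_0+\frac{(1-r^2)^2}{12r^2},\qquad
v_2=v_0+\frac{(1-r^2)^2}{4r^2}\Big\{3-\frac2{(1+4\rho)(1+8\rho)}\Big\}^{-1}.
\]

\begin{theorem}\label{thm:ar}
Let $0<\alpha\le1$, suppose that $1/(4\alpha)$ is not an integer, and let $q=\lfloor1/(4\alpha)\rfloor$.
\begin{enumerate}
\item[(a)] For every interior point $\vartheta_0=(\log r_0,\log\sigma_0^2)$ of $\Omega$,
\[
\lim_{H\to\infty}\ \liminf_{T\to\infty}\ \inf_{\hat r}\ \sup_{\|\vartheta-\vartheta_0\|\le H/\sqrt T,\ \beta\in\cB_\alpha}T\,\E(\hat r-r)^2\ \ge\ v_q(r_0),
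\]
where the infimum is over all estimators, online or not.
\item[(b)] The online estimator \eqref{eq:rhat} below, whose memory and cost per observation depend only on $q$, satisfies $T\,\E(\hat r-r)^2\to v_q(r)$ uniformly over $\Omega\times\cB_\alpha$.
\item[(c)] For each $r\in(0,1)$, the sequence $v_0(r),v_1(r),\dots$ is bounded and non-decreasing. Moreover $v_0<v_1$, and $v_j<v_{2j}$ for all $j\ge1$.
\end{enumerate}
\end{theorem}

Knowledge of the modulation therefore has no first-order value when $\alpha>1/4$. As $\alpha$ falls through $1/4$, the best attainable variance jumps by the factor $1+(1-r^2)/(6r^2)$. It then stays constant until $\alpha=1/8$, and there are infinitely many further jumps. We do not treat the boundary values $\alpha=1/4,1/8,1/12,\dots$.

\subsection{An efficient online estimator}\label{sec:eff}

Write $W=Y_t\overline{Y}_{t-1}$. The ratio of the transition density with frequency $u$ to that with frequency $0$ is
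\[
\cL_u=\exp\big[2r\sigma^{-2}\re\{W(e^{-iu}-1)\}\big].
\]
With $a=1-\cos u$, its even part is an entire function of $a$,
\begin{equation}\label{eq:B}
\bar\cL(a)=\frac{\cL_u+\cL_{-u}}2=e^{-2r\sigma^{-2}a\re W}\cosh\big\{2r\sigma^{-2}\sqrt{a(2-a)}\,\im W\big\}=1+\sum_{j\ge1}B_ja^j .
\end{equation}
Each $B_j$ is a real polynomial of exact degree $2j$ in $(\re W,\im W)$, and is even in $\im W$. The score of one transition for $\vartheta$ is
\[
\zeta=\big(2r\sigma^{-2}\re(\overline\epsilon_tY_{t-1}),\ \ \sigma^{-2}|\epsilon_t|^2-1\big)^\top,\qquad\epsilon_t=Y_t-rY_{t-1}.
\]
Let $\zeta^{(q)}$ be its residual after $L^2$ projection on $B_1,\dots,B_q$, let $\cI_q$ be the covariance matrix of $\zeta^{(q)}$, and let $\psi_t$ be the first coordinate of $r\cI_q^{-1}\zeta^{(q)}$.

After $|Y_{t-1}|^2$ is replaced by $|Y_t|^2$ in the terms coming from $\zeta$, the variable $\psi_t$ takes the form $\sum_Mb_M(\vartheta)\re M^Y_t$. Here $M$ ranges over $W_0$ and the monomials $W_1^j\overline{W}_1^{j'}$ with $0\le j'\le j$ and $j+j'\le\max(1,2q)$, and $M^Y$ denotes $M$ computed from $Y$. The coefficients $b_M$ and the means $\mu_M(\vartheta)=\E M^Y_t$ are smooth in $\vartheta$. Since $c_0,c_1>0$, Wick's formula gives $\mu_M>0$.

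The moduli $|Z_t|$ do not depend on $\beta$, and they supply a pilot estimator $\check\vartheta$. Set
\[
\check c_0=\avg_t|Z_t|^2,\qquad \check r^2=\check c_0^{-2}\avg_t|W_{1,t}|^2-1,\qquad \check\sigma^2=\check c_0(1-\check r^2),
\]
truncating each quantity in turn to its range over $\Omega$. Our estimator is
\begin{equation}\label{eq:rhat}
\hat r=\check r+\sum_M\frac{b_M(\check\vartheta)}{2\mu_M(\check\vartheta)}\,\re U(M,\overline{M}).
\end{equation}
The block products do not involve $\check\vartheta$, so a single pass suffices. Theorem~\ref{thm:ar} is proved in Appendix~\ref{app:ar}.

\appendix

\section{Risk of the Sharpened and Aligned Estimator}\label{app:upper}

We use two standard facts. First, if $Z$ is a zero-mean proper complex Gaussian vector whose covariance has operator norm at most $2$, then for every matrix $A$ and every $x\ge1$,
\begin{equation}\label{eq:HW}
\Pr\big\{|Z^*AZ-\E Z^*AZ|>C(\|A\|_F\sqrt x+\|A\|x)\big\}\le4e^{-x}.
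\end{equation}
This is the Hanson--Wright inequality \citep{rudelson}, applied to real and imaginary parts. Second, for $\delta\le1$ the class $\cB_\alpha$ has a $\delta$-net in the supremum norm of log-cardinality at most $C\delta^{-1/\alpha}$ \citep[Theorem 2.7.1]{vdvw}.

Assume that $s\le2$ or $\alpha\ge1/2$, and keep the notation of Section~\ref{sec:est}. Put $\Lambda=\log T$ if $s>2$ and $\alpha=1/2$, and $\Lambda=1$ otherwise. Let $\cG=\{0\}$ if $s\le2$, and $\cG=\cN\cup\{\gamma^\circ:\gamma\in\cN\}$ if $s>2$. Write
\[
\xi(\gamma)=\hat c(\gamma)-\E\hat c(\gamma),\qquad \|e\|_*=\max_j\sum_k|e_{j,k}|.
\]
For a random $\gamma$, $\xi(\gamma)$ means this random field evaluated at $\gamma$. Finally, let $\bc=(c_1,\dots,c_K)$, $a_j^\circ=\avg_{t\in I_j}\beta_t$ and $\theta^\circ=(\Rot_{a_j^\circ}\bc)_j$. The array $\theta^\circ$ is deterministic and belongs to $\Theta$.

\begin{lemma}\label{lem:noise}
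For each fixed array $e$ and each $x\ge m$, with probability at least $1-Ce^{-x}$,
\[
\max_{\gamma\in\cG}|\langle\xi(\gamma),e\rangle_m|\le C\Lambda\big(\|e\|_m\sqrt{x/T}+\|e\|_*\,x/T\big).
\]
\end{lemma}

\begin{proof}
We have $\langle\hat c(\gamma),e\rangle_m=Z^*A_\gamma Z$, where $A_\gamma$ has an entry of modulus $|e_{j,k}|/\{m(n-K)\}$ in position $(t-k,t)$ for $t\in I_j$, and zeros elsewhere. Both indices lie in window $j$. Hence $\|A_\gamma\|_F\le C\|e\|_m/\sqrt T$, and bounding row and column sums gives $\|A_\gamma\|\le C\|e\|_*/T$. The same bounds, multiplied by $K\|\gamma-\gamma'\|_\infty$, hold for $A_\gamma-A_{\gamma'}$. For $s\le2$ the lemma is now \eqref{eq:HW}.

Let $s>2$, and let $l_*$ be the least integer with $2^{-l_*}/K\le K^{-s/2}$. Choose smallest $(2^{-l}/K)$-nets $\cG_l\subset\cG$ of $\cG$ for $0\le l<l_*$, and put $\cG_{l_*}=\cG$. Centring at most doubles distances, so $\log|\cG_l|\le H_l:=Cm2^{l/\alpha}$. Apply \eqref{eq:HW} with parameter $x+2H_0$ to each point of $\cG_0$. Apply it with parameter $x+2H_l$ to the difference between each point of $\cG_l$ and its nearest neighbour in $\cG_{l-1}$. With probability at least $1-Ce^{-x}$, the maximum in the lemma is then at most
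\[
C\sum_{l=0}^{l_*}2^{-l}\Big\{\|e\|_m\sqrt{(x+H_l)/T}+\|e\|_*(x+H_l)/T\Big\}.
\]
Now $\|e\|_*\le\sqrt{mK}\|e\|_m$, and $mKH_{l}\le CK^{1/\alpha+1+s/(2\alpha)}\le CT$ because $\alpha\ge1/2$. So $\|e\|_*H_l/T\le C\|e\|_m\sqrt{H_l/T}$. The lemma follows from $\sum_{l\le l_*}2^{-l}\sqrt{H_l}\le C\Lambda\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:bias}
We have $y=\theta^\circ+\xi(\gamma)+b$, where $\gamma\in\cG$ and $b$ may be random and $\E\|b\|_m^2\le C\Lambda^2\eps^2$.
\end{lemma}

\begin{proof}
Suppose first that $s\le2$. For $t\in I_j$, put $x_t=\Phi_t-\Phi_{t-k}-ka_j^\circ$, so that $|x_t|\le k/(2K)$. The mean of $x_t$ over $I_j$ is $\sum_{u<k}\avg_{t\in I_j}(\beta_{t-u}-\beta_t)$. The $u$th average telescopes and has modulus at most $u/\{2K(n-K)\}$. Hence $|\avg_te^{ix_t}-1|\le k^2/K^2$, and
\[
\|\E\hat c_j(0)-\theta_j^\circ\|\le K^{-2}\|(k^2c_k)_{k\le K}\|\le R\eps .
\]

Now let $s>2$, and put $Q=\|(k^2c_k)_{k\le K}\|\le R$. Define $\phi_{j,k}(\gamma)=\avg_{t\in I_j}e^{ik(\beta_t-\gamma_t)}$, and take products of vectors coordinate by coordinate. Since $|\Phi_t-\Phi_{t-k}-k\beta_t|\le Lk(K/T)^{1/2}\le Ck\eps$, every deterministic $\gamma$ satisfies
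\begin{equation}\label{eq:mean}
\|\E\hat c_j(\gamma)-\bc\,\phi_j(\gamma)\|\le C\eps .
\end{equation}
Let $\phi_w=\avg_jw_j\phi_j$ and $\eta=\max_{\gamma\in\cN}\sup_w\|\hat c_w(\gamma)-\bc\,\phi_w(\gamma)\|$. By \eqref{eq:mean}, $\eta$ is at most $C\eps$ plus the supremum of $|\langle\xi(\gamma),(w_jz)_j\rangle_m|$ over $\gamma\in\cN$, real $w$ with $\avg_jw_j^2\le1$, and $\|z\|\le1$. This supremum is at most twice the maximum over $1/4$-nets of the two balls, which contain at most $9^{m+2K}\le e^{7m}$ pairs. For these arrays $\|e\|_m\le1$ and $\|e\|_*\le\sqrt{mK}$, and $m^2K\le CT$. A union bound in Lemma~\ref{lem:noise} and integration of the tail give $\E\eta^2\le C\Lambda^2\eps^2$.

Let $\bar w=\avg_jw_j\le1$, and choose $\gamma^*\in\cN$ within $K^{-s/2}$ of $\beta$. Then
\[
|\phi_{w,k}(\gamma')|\le\bar w\ \text{ for every }\gamma',\qquad |\phi_{w,k}(\gamma^*)|\ge\bar w(1-k^2\eps/2).
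\]
So the criterion \eqref{eq:sharp} is at most $2\eta+R\eps$ at $\gamma^*$, and hence also at $\hat\gamma$. Taking $\gamma'=\gamma^*$ in the criterion at $\hat\gamma$ yields, for every $w$,
\begin{equation}\label{eq:dom}
\big\|\,|\bc|\,(\bar w-|\phi_w(\hat\gamma)|)\big\|\le4\eta+2R\eps .
\end{equation}

Let $\tau_j$ be the empirical variance of $\delta_t=\beta_t-\hat\gamma_t$ on $I_j$. For $t,t'\in I_j$ we have $k|\delta_t-\delta_{t'}|\le1$, so
\[
1-|\phi_{j,k}(\hat\gamma)|^2=\avg_{t,t'\in I_j}\{1-\cos k(\delta_t-\delta_{t'})\}\ge\tfrac23k^2\tau_j .
\]
Therefore $\bar w-|\phi_{w,k}(\hat\gamma)|\ge\frac13k^2\avg_jw_j\tau_j$. With $w$ proportional to $\tau$, \eqref{eq:dom} gives $Q(\avg_j\tau_j^2)^{1/2}\le12\eta+6R\eps$. Finally, the mean of $\beta_t-\hat\gamma_t^\circ$ on $I_j$ is $a_j^\circ$, so Taylor's formula gives $|\phi_{j,k}(\hat\gamma^\circ)-e^{ika_j^\circ}|\le k^2\tau_j/2$. Together with \eqref{eq:mean}, this proves the lemma with $\gamma=\hat\gamma^\circ$ and $\|b\|_m\le C(\eta+\eps)$.
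\end{proof}

\begin{lemma}\label{lem:entropy}
A $\|\cdot\|_m$-ball of radius $D\ge\eps$ contains at most $(CD/\eps)^{3m}$ points of $\Theta_\eps$.
\end{lemma}

\begin{proof}
Fix a representation $(x,a)$ of each point, and group the points by the sequence $(\lfloor Ka_j\rfloor)_j$. There are at most $CK3^m$ groups. Within one group, fix a point $(x^0,a^0)$ of the ball and put $g=\|(kx^0_k)_k\|$. Any other point of that group in the ball has $a=a^0+\delta$, with $|\delta_j-\delta_{j'}|\le2/K$. By moving a common rotation into $x$ we may assume that $\avg_j\delta_j=0$. Write $\|\delta\|_m^2=\avg_j\delta_j^2$. Then
\[
\avg_j\|x-\Rot_{-\delta_j}x^0\|^2\le4D^2,\qquad
\|\Rot_{-\delta_j}x^0-\Rot_{-\delta_{j'}}x^0\|\ge\tfrac12g|\delta_j-\delta_{j'}|.
\]
Averaging over pairs $(j,j')$ gives $g\|\delta\|_m\le CD$, and hence $\|x-x^0\|\le CD$. It follows that $\|(kx_k)_k\|\le g':=g+CKD$. Also $g'\|\delta\|_m\le CD$, because $\|\delta\|_m\le2/K$.

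Thus the pairs $(x-x^0,\delta)$ lie in a ball of radius $CD$ for the norm $\|x\|+g'\|\delta\|_m$ on $\mathbb R^{2K+m}$. Two such points of $\Theta$ are at distance at most $\|x-x'\|+g'\|\delta-\delta'\|_m$, so the pairs are $\eps$-separated in this norm. Comparing volumes bounds their number by $(CD/\eps)^{2K+m}$, and $K\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}(b)]
We use the local entropy method \citep{birge}. Fix $\theta^*\in\Theta_\eps$ within $\eps$ of $\theta^\circ$, and let $\hat D=\|\hat\theta-\theta^*\|_m$. Since $\|y-\hat\theta\|_m\le\|y-\theta^*\|_m$, Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:basic}
\hat D^2\le2(\|b\|_m+\eps)\hat D+2\max_{\gamma\in\cG}|\langle\xi(\gamma),\hat\theta-\theta^*\rangle_m| .
\end{equation}
For each $\theta\in\Theta_\eps\setminus\{\theta^*\}$, apply Lemma~\ref{lem:noise} to $e=\theta-\theta^*$ with $x=zm\|e\|_m/\eps$. Here $\|e\|_*\le C$ by the Cauchy--Schwarz inequality, because $s>1/2$, and $x/T\le Cz\eps\|e\|_m$. By Lemma~\ref{lem:entropy}, the failure probabilities sum to at most
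\[
C\sum_{l\ge0}(C2^l)^{3m}e^{-zm2^l}\le Ce^{-z/2}
\]
for all $z$ above a constant. Outside the failure event, \eqref{eq:basic} yields
\[
\hat D\le2(\|b\|_m+\eps)+C\Lambda\big\{(z\eps\hat D)^{1/2}+z\eps\big\},
\]
so $\hat D\le4\|b\|_m+C\Lambda^2z\eps$. Integrating over $z$ gives $\E\hat D^2\le C\Lambda^4\eps^2$.

Now $\inf_a\|\Rot_a\hat x-\bc\|\le\|\hat\theta-\theta^\circ\|_m\le\hat D+\eps$. The estimate of $c_0$ is unbiased with variance $O(1/T)$, and $\sum_{k>K}|c_k|^2\le R^2\eps^2$. By Parseval's identity, $\E\,d(\widehat S,S)^2\le C\Lambda^4\eps^2\le C\Lambda^4\Delta_T$.
\end{proof}

\section{Lower Bounds for the Spectral Density}\label{app:lower}

The main construction uses two spectra that can be separated only by shift-invariant polynomials of high degree. This idea comes from lower bounds for multi-reference alignment \citep{bandeira}. Continuity of $\beta$ prevents the likelihood from factorising into independent copies. We handle this through a zero-free disc, as in the approximation of partition functions by their low-order Taylor coefficients \citep{barvinok}.

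We use the following elementary bound. If two zero-mean proper Gaussian laws have covariances $\Gamma,\Gamma'$ with eigenvalues in $[1/2,2]$, their Kullback--Leibler divergence is at most $C\|\Gamma-\Gamma'\|_F^2$.

\begin{lemma}\label{lem:zero}
Let $X_1,\dots,X_J$ be complex random variables with $|X_j|\le1/6$. Suppose that $(X_h)_{h<j}$ and $(X_h)_{h>j}$ are independent for each $j$. Then $F_j=\E\prod_{h\le j}(1+X_h)$, with $F_0=1$, satisfies $F_j\neq0$ and $|F_j/F_{j-1}-1|\le1/2$ for $1\le j\le J$.
\end{lemma}

\begin{proof}
Put $F_{-1}=1$. Expand the product, and group its terms by the length $h$ of the run of consecutive indices ending at $j$. Independence gives
\[
F_j=F_{j-1}+\sum_{h=1}^j\E[X_jX_{j-1}\cdots X_{j-h+1}]\,F_{j-h-1}.
\]
By induction $|F_{j-h-1}|\le2^h|F_{j-1}|$, so the sum has modulus at most $|F_{j-1}|\sum_{h\ge1}3^{-h}=|F_{j-1}|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}(a)]
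For the first bound, take $\beta=0$, $K=\lceil T^{1/(2s+1)}\rceil$ and $\delta=\kappa/\sqrt T$. Let $c_0=1$, $c_k\in\{0,\delta\}$ for $1\le k\le K$, and $c_k=0$ for $k>K$. For small $\kappa$ these spectra lie in $\cS_s$, and they tend uniformly to $1$ because $s>1/2$. A shift preserves each $|c_k|$. The Varshamov--Gilbert bound therefore provides $2^{K/8}$ of these spectra with pairwise $d^2\ge K\delta^2/4$. Their pairwise divergences are at most $CTK\delta^2=C\kappa^2K$. For small $\kappa$, Fano's inequality \citep[Section 2.7]{tsybakov} gives a lower bound of order $K/T$.

The second bound takes five steps.

\emph{Step 1: two spectra.} Redefine
\[
\ell=\lceil4\log_2T\rceil,\qquad K=\lceil\ell^6T^{\alpha/(2s\alpha+1)}\rceil,\qquad \eps=\kappa(\ell K)^{-s},\qquad n=\lfloor(\ell\eps)^{-2}\rfloor .
\]
Since $s>1/2$, we have $\ell K\le n\le T$. Let
\[
S_\pm=\frac1{1+P_\pm},\qquad P_\pm(f)=2\eps\cos(2\pi Kf)\pm2\eps\cos(2\pi\ell Kf).
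\]
The power $P_\pm^j$ has degree at most $j\ell K$ and modulus at most $(4\eps)^j$. So the Sobolev seminorm of $S_\pm$ is at most $\sum_{j\ge1}(j\ell K)^s(4\eps)^j\le C\kappa$, and $S_\pm\in\cS_s$ for small $\kappa$. Both spectra tend uniformly to $1$, whence
\begin{equation}\label{eq:sep}
d(S_+,S_-)^2\ge\tfrac12d(P_+,P_-)^2=\eps^2\inf_x\big(|1-e^{ix}|^2+|1+e^{i\ell x}|^2\big)\ge\frac{\eps^2}{4\ell^2}.
\end{equation}
For the last inequality, use the second term when $|x|\le1/\ell$ and the first when $1/\ell\le|x|\le\pi$.

\emph{Step 2: a random drift.} Let $V_0,V_1,\dots$ be independent, each a sum of $\ell^3$ independent uniform variables on $[-9\ell,9\ell]$. Then
\begin{equation}\label{eq:cf}
|V_j|\le9\ell^4,\qquad|\E e^{ixV_j}|\le3^{-\ell^3}\quad\text{for }|x|\ge1/(3\ell).
\end{equation}
Set $\beta(jn/T)=V_j/K$ and interpolate linearly. The $\alpha$-H\"older constant of $\beta$ is at most $18\ell^4K^{-1}(T/n)^\alpha=O(1/\ell)$, so $\beta\in\cB_\alpha$ always. For $k\le n$, the phase $\Phi_t-\Phi_{t-k}$ is a linear combination of at most three consecutive $V_j$, with coefficients summing to $k/K$.

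We will show that the laws of $Z$ under $S_+$ and $S_-$, each mixed over this drift, are $o(1)$ apart in total variation. The usual reduction to testing then gives $\cR_T\ge\{1-o(1)\}d(S_+,S_-)^2/8$. By \eqref{eq:sep}, this is at least a constant times $\Delta_T\ell^{-14s-2}$, as required.

\emph{Step 3: the likelihood.} Let $\Pi$ project $\ell^2(\mathbb Z)$ on the coordinates $1,\dots,T$. Let $\mathsf M_g$ be convolution by the Fourier coefficients of $g$, and let $\mathsf T(g)=\Pi\mathsf M_g\Pi$, viewed as a $T\times T$ matrix. Then
\[
I-\mathsf T(1/S_\pm)\mathsf T(S_\pm)=\Pi\,\mathsf M_{P_\pm}(1-\Pi)\,\mathsf M_{S_\pm-1}\Pi .
\]
The right side has Frobenius norm at most $C\eps\sqrt{\ell K}\cdot\eps=o(1)$. We may therefore replace the covariance $\mathsf T(S_\pm)$ of $Y$ by $\mathsf T(1/S_\pm)^{-1}$. By Pinsker's inequality this costs $o(1)$ in total variation, uniformly in $\beta$.

Given $V$, the density of $Z$ is then $C_\pm\exp\{-\|z\|^2+H_\pm(z,V)\}$, where $C_\pm$ does not depend on $V$ and
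\[
H_\pm=-2\eps\re\Big\{\sum_{t>K}z_t\overline z_{t-K}e^{-i(\Phi_t-\Phi_{t-K})}\pm\sum_{t>\ell K}z_t\overline z_{t-\ell K}e^{-i(\Phi_t-\Phi_{t-\ell K})}\Big\}.
\]
Let $H_{\pm,j}$ collect the terms with $2(j-1)n<t\le2jn$. It depends on $V$ only through $V_{2j-3},\dots,V_{2j}$.

Let $G$ be the set of $z$ such that $\|z\|^2\le2T$ and $|H_{\pm,j}(z,V)|\le1/20$ for both signs, all $j$ and all $V$ with $\max_h|V_h|\le9\ell^4$. We claim that $G$ has probability $1-o(1)$ under either spectrum and any drift. The covariance of $Z$ is within $C\eps$ of the identity in operator norm, so $\|Z\|^2\le2T$ with probability $1-o(1)$. For fixed $V$, the quadratic form $H_{\pm,j}(Z,V)$ has mean $O(n\eps^2)=O(\ell^{-2})$. Its matrix has Frobenius norm $O(1/\ell)$ and operator norm $O(\eps)$. By \eqref{eq:HW}, its modulus exceeds $1/40$ with probability at most $4e^{-\kappa\ell^2}$. On $\|z\|^2\le2T$ it is $\ell T$-Lipschitz in each of its four arguments $V_h$. A union bound over $j$, the signs and a grid of mesh $T^{-2}$ in these arguments proves the claim.

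\emph{Step 4: matching moments.} Fix $z\in G$, and let $F_\pm(w)=\E_V\exp\{wH_\pm(z,V)\}$ for $w\in\C$. The function $H_\pm$ is a linear combination of exponentials $\exp(i\sum_jx_jV_j)$, with coefficients of total modulus at most $4\eps\|z\|^2\le T$. Each exponential involves at most three $V_j$. Those that carry the sign have $|\sum_jx_j|=\ell$, and the others have $|\sum_jx_j|=1$.

Expand $H_\pm^p$ for $p\le\ell$. A term that depends on the sign has an odd number of factors of the first kind and at most $\ell-1$ of the second. For such a term $\sum_jx_j$ is a non-zero integer and at most $3\ell$ of the $x_j$ are non-zero, so some $|x_j|\ge1/(3\ell)$. By \eqref{eq:cf},
\[
|\E_VH_+^p-\E_VH_-^p|\le2T^p3^{-\ell^3},\qquad p\le\ell .
\]
For $p>\ell$ we use $|H_\pm|\le T$. Summing the exponential series gives
\begin{equation}\label{eq:small}
|F_+(w)-F_-(w)|\le T^{-2\ell}\quad\text{and}\quad|F_\pm(w)-1|\le1/2\qquad\text{for }|w|\le T^{-3}.
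\end{equation}

\emph{Step 5: continuation to $w=1$.} For $|w|\le2$, the variables $X_j=\exp(wH_{\pm,j})-1$ satisfy the conditions of Lemma~\ref{lem:zero}. Summing the principal logarithms of the ratios in that lemma defines an analytic logarithm $\Psi_\pm$ of $F_\pm$ on $|w|\le2$, with $\Psi_\pm(0)=0$ and $|\Psi_\pm|\le T$. By \eqref{eq:small}, $|\Psi_+-\Psi_-|\le2T^{-2\ell}$ on $|w|=T^{-3}$. Apply Hadamard's three circles theorem with radii $T^{-3}$, $1$ and $2$. Its exponent is $\lambda=\log2/\log(2T^3)\ge1/\ell$, so
\[
|\Psi_+(1)-\Psi_-(1)|\le(2T^{-2\ell})^\lambda(2T)^{1-\lambda}\le2/T .
\]
The mixture densities are $C_\pm e^{-\|z\|^2}F_\pm(1)$. Their ratio therefore equals $\{1+O(1/T)\}C_+/C_-$, uniformly on $G$. Both give $G$ probability $1-o(1)$, so $C_+/C_-\to1$ and their total variation distance tends to zero.
\end{proof}

\section{Expansion of the Block Products}\label{app:block}

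We use Wick's formula and the equivalence of all finite $L^p$ norms on Gaussian polynomials of bounded degree \citep{janson}. Every monomial satisfies $M_t=e^{i\chi_t}M_t^Y$, where $\chi_t$ is a fixed finite integer combination of $\beta_t,\beta_{t-1},\dots$ whose coefficients sum to $l(M)$.

\begin{lemma}\label{lem:block}
Let Assumption~\ref{ass:geo} hold, let $\alpha>0$, and let $M_1,\dots,M_\nu$ be as in Definition~\ref{def:U}. Put $\mu_h=\E M^Y_{h,t}$ and $\tilde\mu_h=\avg_tM^Y_{h,t}$. Let $\Xi$ be the mean of $\exp(i\sum_h\chi_{h,t_h})$ over $j$ and over all choices of $t_h$ in block $j+2h$. Then
\[
U(M_1,\dots,M_\nu)=\Xi\prod_h\mu_h+\sum_h(\tilde\mu_h-\mu_h)\prod_{h'\ne h}\mu_{h'}+o(T^{-1/2})\quad\text{in }L^2.
\]
The remainder is uniform over $\cB_\alpha$ and over processes with the same constants in Assumption~\ref{ass:geo}.
\end{lemma}

\begin{proof}
Consider two polynomials in $Y$ and $\overline Y$ with bounded degrees and coefficients of bounded total modulus. If their time indices are at least $D$ apart, Wick's formula bounds their covariance by $C\varrho^D$. In particular each $M_{h,t}^Y$ has summable autocovariances. Write
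\[
[M_h]_j=\mu_h[e^{i\chi_h}]_j+\xi_{h,j}.
\]
Then $\xi_{h,j}$ is centred and is $O(N^{-1/2})$ in every finite $L^p$. Covariances across a gap of a whole block are $O(\varrho^{N})$, which is smaller than any power of $T$; call such quantities negligible.

Expand the product in Definition~\ref{def:U}. The term with no factor $\xi$ averages to $\Xi\prod_h\mu_h$. A term with two or more such factors has negligible mean and second moment $O(N^{-2})$. Its values at $j$ and $j'$ have negligible covariance when $|j-j'|>2\nu+1$. Its average over the order $T/N$ values of $j$ therefore has second moment $O(1/(NT))$.

Since the charges sum to zero,
\begin{equation}\label{eq:chi}
\sum_h\chi_{h,t_h}=O\{(N/T)^\alpha\}.
\end{equation}
So the average of the term whose only random factor is $\xi_h$ equals
\[
T^{-1}\sum_t\omega_t(M^Y_{h,t}-\mu_h)\prod_{h'\ne h}\mu_{h'},
\]
with bounded deterministic weights satisfying $\omega_t=1+O\{(N/T)^\alpha\}$ for all but $O(N)$ values of $t$. By summability of the autocovariances, replacing the weights by $1$ changes this sum by $o(T^{-1/2})$ in $L^2$.
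\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
In the average that defines $\Xi$, each $t_h$ is uniform on an interval that omits only $O(N)$ time points. The mean of $\chi_{h,t_h}$ is therefore $l(M_h)\avg_t\beta_t+O(N/T)$, and the mean of the sum in \eqref{eq:chi} is $O(N/T)$. Expanding the exponential,
\[
\Xi=1+O\{N/T+(N/T)^{2\alpha}\}=1+o(T^{-1/2}),
\]
because $\alpha>1/4$. Also $\tilde c_k-c_k=O_P(T^{-1/2})$. Lemma~\ref{lem:block} now gives $U_k=\tilde c_k(\overline{\tilde c}_1)^k+o_P(T^{-1/2})$, and in particular $U_1=|\tilde c_1|^2+o_P(T^{-1/2})$. Since $c_1\ne0$, division gives the result.
\end{proof}

\section{Efficiency in the Modulated Autoregression}\label{app:ar}

\begin{lemma}\label{lem:info}
We have $\E[B_jB_{j'}]=G_{jj'}$, $\E[\zeta B_1]=2\rho(-1,1)^\top$, and $\E[\zeta B_j]=0$ for $j\ge2$. For every $q\ge0$, the matrices $(G_{jj'})_{j,j'\le q}$ and $\cI_q$ are invertible, and $r^2(\cI_q^{-1})_{11}=v_q(r)$.
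\end{lemma}

\begin{proof}
Put $x=rY_{t-1}/\sigma$, so that $|x|^2$ is exponential with mean $\rho$. Given $Y_{t-1}$, the ratio $\cL_u$ moves the mean of the standard complex normal variable $\epsilon_t/\sigma$ to $x(e^{iu}-1)$. With $a=1-\cos u$ and $b=1-\cos u'$, it follows for small $u,u'$ that
\[
\E[\zeta\cL_u]=2\rho a(-1,1)^\top,\qquad
\E[\cL_u\cL_{u'}]=\E e^{2|x|^2(ab+\sin u\sin u')}=\frac1{1-2\rho(ab+\sin u\sin u')} .
\]
Averaging the second formula over the sign of $u$, and using $\sin^2u=a(2-a)$, gives the left side of \eqref{eq:gen}. Since $W$ has exponential tails, the series \eqref{eq:B} converges in $L^2$ for small $a$. Comparing coefficients proves the three identities.

The polynomial $B_j$ has exact degree $4j$ in the real and imaginary parts of $(Y_t,Y_{t-1})$. The coordinates of $\zeta$ have degree $2$ and covariance $\mathrm{diag}(2\rho,1)$. So $\zeta_1,\zeta_2,B_1,B_2,\dots$ are linearly independent, and both matrices are invertible. For $q\ge1$,
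\[
\cI_q=\begin{pmatrix}2\rho&0\\0&1\end{pmatrix}-\frac{4\rho^2}{g_q}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Positivity of the determinant gives $g_q>2\rho(1+2\rho)$. Inversion gives
\[
(\cI_q^{-1})_{11}=\frac1{2\rho}+\frac1{g_q-2\rho(1+2\rho)},
\]
which is \eqref{eq:vq} after multiplication by $r^2$. For $q=0$ the second term is absent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}(a)]
Work at $\vartheta_0$. Let $e=\cI_q^{-1}(1,0)^\top$, and write $e^\top\zeta^{(q)}=e^\top\zeta+\sum_{j\le q}\lambda_jB_j$. We follow \citet{wang} in placing independent small values of the nuisance function at the design points, and we let their law move with $\vartheta$.

Put $\tau=\kappa T^{-2\alpha}$ and $u_p=\arccos(1-p\tau)$ for $p=0,\dots,q$. For small $\kappa$ we have $u_p\le LT^{-\alpha}/2$. Every sequence with values in $\{\pm u_p\}$ then interpolates linearly to a member of $\cB_\alpha$. Solve the Vandermonde system
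\[
\sum_{p=0}^qd_p=0,\qquad\sum_{p=0}^qd_p(p\tau)^j=\lambda_j\quad(1\le j\le q).
\]
Its solution satisfies $d_p=O(\tau^{-q})=o(\sqrt T)$, because $2q\alpha<1/2$. Hence, for $|h|\le H/(\|e\|\sqrt T)$, the numbers $\pi_p(h)=1/(q+1)+hd_p$ are probabilities bounded away from zero.

Consider the submodel with parameter $h$ in which $\vartheta=\vartheta_0+he$ and the $\beta_t$ are independent. Each $\beta_t$ has modulus $u_p$ with probability $\pi_p(h)$, and a fair random sign. After mixing over $\beta$, the process $Z$ is a stationary Markov chain with the same marginal law as $Y$. Its transition density is that of $Y$ multiplied by $\sum_p\pi_p(h)\bar\cL(p\tau)$. The score of one transition for $h$ is
\[
e^\top\zeta+\frac{\sum_pd_p\bar\cL(p\tau)+\sum_p\pi_p(h)\,e^\top\nabla_\vartheta\bar\cL(p\tau)}{\sum_p\pi_p(h)\bar\cL(p\tau)} .
\]
By \eqref{eq:B}, both $\log\bar\cL(p\tau)$ and its gradient in $\vartheta$ are $O(\sqrt\tau|W|)$. Taylor's formula in $a$ gives
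\[
\Big|\sum_pd_p\bar\cL(p\tau)-\sum_{j\le q}\lambda_jB_j\Big|\le C\tau(1+|W|)^{2q+2}e^{C\sqrt\tau|W|}.
\]
So the score converges pointwise to $e^\top\zeta^{(q)}$, and it is bounded by a fixed polynomial times $e^{C\sqrt\tau|W|}$. By dominated convergence, the Fisher information per transition tends to $e^\top\cI_qe$, uniformly in $h$. The transition scores are martingale differences and the first observation contributes $O(1)$. The total information is therefore $T\{e^\top\cI_qe+o(1)\}$.

The van Trees inequality \citep{gill} bounds the Bayes risk for a smooth function of $h$ from below. The bound is the square of the prior mean of its derivative, divided by the sum of the prior mean of the information and the information of the prior. Take the squared-cosine prior on the range of $h$, whose information is $\pi^2\|e\|^2T/H^2$. The function is $r=r_0\exp(he_1)$. We obtain
\[
\liminf_{T\to\infty}\ \inf_{\hat r}\ \sup_{\vartheta,\beta}\ T\,\E(\hat r-r)^2\ge\frac{r_0^2e_1^2}{e^\top\cI_qe+\pi^2\|e\|^2/H^2}.
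\]
Since $e_1=e^\top\cI_qe=(\cI_q^{-1})_{11}$, letting $H\to\infty$ and using Lemma~\ref{lem:info} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}(b)]
All bounds below are uniform over $\Omega\times\cB_\alpha$. The variables $\zeta$ and $B_j$ have conditional mean zero given the past. So the $\psi_t$ are martingale differences, with variance $v_q(r)$ by Lemma~\ref{lem:info}.

Multiplying the transition density by $\cL_u$ rotates $W$ by $e^{iu}$ and preserves the law of the moduli. Since $\psi_t$ is orthogonal to $1,B_1,\dots,B_q$,
\begin{equation}\label{eq:orth}
\sum_Mb_M\mu_M\cos\{l(M)u\}=\E[\psi_t\bar\cL(1-\cos u)]=O(u^{2q+2})\qquad\text{as }u\to0 .
\end{equation}
In particular $\sum_Mb_M\mu_M=0$ for all $\vartheta$. Next, differentiate the mean of the fixed function $\psi_t$ with respect to the parameter of the sampling law. The score of $Y_{t-1}$ is orthogonal to $\psi_t$, so
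\[
\sum_Mb_M\nab\mu_M=\E[\psi_t\zeta]=(r,0)^\top=\nabla r .
\]
Combining this with the gradient of $\sum_Mb_M\mu_M=0$ gives
\begin{equation}\label{eq:grad}
\sum_M\mu_M^2\,\nabla\frac{b_M}{2\mu_M}=-\nabla r .
\end{equation}

Let $Q_M=\re U(M,\overline M)$ and $\Psi(\vartheta')=\sum_MQ_M\,b_M(\vartheta')/\{2\mu_M(\vartheta')\}$, so that $\hat r=\check r+\Psi(\check\vartheta)$. For these monomials $\chi_t=l(M)\beta_t$ exactly. Lemma~\ref{lem:block} gives, in $L^2$,
\[
Q_M=\mu_M^2\avg\cos\{l(M)(\beta_t-\beta_{t'})\}+2\mu_M(\re\tilde\mu_M-\mu_M)+o(T^{-1/2}).
\]
The average is over the same pairs $(t,t')$ for every $M$, and $|t-t'|\le3N$. By \eqref{eq:orth}, at the true parameter,
\[
\Psi(\vartheta)=O\{(N/T)^{(2q+2)\alpha}\}+\avg_t\psi_t+o(T^{-1/2}).
\]
Here the replacement of $|Y_{t-1}|^2$ by $|Y_t|^2$ in Section~\ref{sec:eff} telescopes to an $O(1/T)$ term. The first term is $o(T^{-1/2})$ because $(2q+2)\alpha>1/2$.

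Since $\E|W_{1,t}|^2=c_0^2(1+r^2)$, the pilot is a Lipschitz function of two sample means and equals $\vartheta$ at their expectations. Thus $\check\vartheta-\vartheta=O(T^{-1/2})$ in $L^4$, whatever the modulation. Also $Q_M-\mu_M^2\to0$ in $L^2$, and hence in $L^4$. By \eqref{eq:grad},
\[
\Psi(\check\vartheta)-\Psi(\vartheta)=-(\check r-r)+O\Big(\|\check\vartheta-\vartheta\|^2+\|\check\vartheta-\vartheta\|\max_M|Q_M-\mu_M^2|\Big).
\]
We conclude that $\hat r-r=\avg_t\psi_t+o(T^{-1/2})$ in $L^2$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ar}(c)]
The spaces spanned by $B_1,\dots,B_q$ increase with $q$, so $\cI_q$ is non-increasing and $v_q$ is non-decreasing. From \eqref{eq:gen}, $g_1=2\rho(1+8\rho)$, which gives the stated formula for $v_1>v_0$. The pilot $\check r$ has mean squared error at most $C/T$ near any given $\vartheta$, for every modulation. Part (a), applied with $\alpha=1/(4q+2)$, then gives $v_q\le C$ for all $q$.

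Finally let $q\ge1$, and let $\sum_{j\le p}\lambda_jB_j$, with $1\le p\le q$ and $\lambda_p\ne0$, be the projection of $\zeta_2$ on $B_1,\dots,B_q$. This projection is non-zero because $\E[\zeta_2B_1]\ne0$. By \eqref{eq:gen}, $G_{2p,j}=0$ for $j<p$ and $G_{2p,p}=(-8\rho^2)^p$. Since $\E[\zeta_2B_{2p}]=0$, the residual of $\zeta_2$ has inner product $-\lambda_p(-8\rho^2)^p\ne0$ with $B_{2p}$. The projection on $B_1,\dots,B_{2q}$ therefore has strictly larger norm. The two squared norms are $4\rho^2/g_q$ and $4\rho^2/g_{2q}$, so $g_{2q}<g_q$ and $v_{2q}>v_q$.
\end{proof}

\end{document}
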